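# A Short Proof of the Soundness of RCPC under Orientation Unfaithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The revised conservative PC algorithm (RCPC) of Lee and Kocaoglu extends conservative PC by discarding independences that conflict with orientations already found. Their main theorem states that RCPC is sound under the causal Markov and adjacency faithfulness assumptions. In this work, we give a short proof of that theorem directly from the definitions. We fix a topological order of the true graph, choose one independence for each non-adjacent pair, and show that the algorithm never discards it. A single equivalence then justifies the decisions about unshielded triples and the orientations that follow from them. The correctness of conservative PC and of Meek's rules is proved along the way.

## 1 INTRODUCTION

Constraint-based causal discovery infers a directed acyclic graph (DAG) from conditional independences. When orientation faithfulness fails, two independences can disagree about whether an unshielded triple is a collider. The conservative PC algorithm (CPC) leaves such a triple undecided [Ramsey et al., 2006]. Lee and Kocaoglu observe that a triple resolved by other orientations exposes some independences as non-Markov (NM), and that ignoring these can resolve further triples. This is the basis of their algorithm RCPC.

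The only proof of its soundness that we know is theirs. It invokes the correctness of CPC [Ramsey et al., 2006, Theorem 1], which in turn invokes the correctness of the adjacency search [Spirtes et al., 2000] and of Meek's rules [Meek, 1995, Theorem 2]. It then treats the new rules one at a time. Written out, this chain has four arguments by contradiction for the rules that classify triples, and five separate arguments for the rules that orient edges. It also asserts, without an argument, that the independence it needs has not been marked NM.

### 1.1 ONE STATEMENT PER PAIR IS ENOUGH

Order the variables so that all true edges point forward. For non-adjacent $X<Y$, consider only the statement $X \perp\!\!\!\perp Y \mid \mathrm{Pa}(Y)$. It gives the right answer about every unshielded triple with endpoints $X$ and $Y$, so a unanimous answer is right as long as this statement is unmarked. This one observation replaces the four arguments about triples. The same order reduces four of the five edge rules to one inequality, and the fifth to transitivity. It also supplies the missing argument that the statement stays unmarked. The resulting proof cites no theorem, not even that d-separation implies independence.

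The ingredients have precedents. Ramsey et al. [2006] use the parents of one endpoint as a separating set in their proof for CPC, and the fact that this set blocks every path is classical [Pearl, 1988]. Jahn et al. [2026] use the same family of statements as we do, under the name *parent separation statements*, to control false positives in another variant of CPC. Claassen and Heskes [2011] derive orientation rules from disjunctions of ancestral relations, and our inequality is a total-order form of their idea. Our contribution is to combine these into one invariant that covers all of RCPC.

## 2 RCPC ALGORITHM

We write $D$ for the true DAG, $p$ for the distribution, and $G$ for the graph maintained by the algorithm. Definitions are in Appendix A and the full procedure is in Appendix C. After finding the adjacencies, RCPC performs only three kinds of operation.

**Test** (Step 3 of CPC, and parts (a)–(c) of Lee and Kocaoglu's rule R5). For an unshielded triple $\langle A,T,C\rangle$, collect the unmarked independences $(A \perp\!\!\!\perp C \mid S)_p$, where $S$ ranges over the sets of potential parents of $A$ and of $C$.

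- (a) If $T$ is in none of the collected sets, orient $A\to T\leftarrow C$ and remove the underline.
- (b) If $T$ is in all of them, remove the underline.
- (c) Otherwise, the triple is underlined.

**Mark** (the two bullets of R5). Take an underlined triple $\langle A,T,C\rangle$ that $G$ shows to be a collider (both edges point into $T$) or a non-collider (some edge points out of $T$). Remove its underline. Then mark as NM independences of the following two kinds, with $T\in S$ in the collider case and $T\notin S$ in the non-collider case:

- (i) statements $(A \perp\!\!\!\perp C \mid S)_p$;
- (ii) statements $(X \perp\!\!\!\perp Y \mid S)_p$ such that the cancelled paths from $A$ to $C$ lie along all the d-connecting paths from $X$ to $Y$ relative to $S$. Cancellation is relative to $\{T\}$ in the collider case and to $\emptyset$ in the non-collider case.

**Orient** (Step 4 of CPC, and rule R6). Replace $T-Y$ by $T\to Y$ in any of the situations below. Every rule except R2 requires an unshielded triple $\langle A,T,C\rangle$ that is not underlined.

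| Rule | Situation in $G$ |
|---|---|
| R1 | $A\to T$ and $C=Y$ |
| R2 | $T\to W\to Y$ |
| R3 | $A-T-C$ and $A\to Y\leftarrow C$ |
| R4 | $A\to W\to Y$ and $C=Y$, with $W$ adjacent to $T$ |
| Cycle rule | $A\to\cdots\to Y$ and $C=Y$ |

R1–R4 are Meek's rules. The cycle rule is the additional rule of R6, as described in Appendix B of Lee and Kocaoglu. Our proof allows these operations in any order and allows Mark to make any subset of its permitted marks. It therefore also covers R5's restrictions of $S$ to sets of potential parents.

Clause (ii) needs a comment. Cancelled and d-connecting paths are defined in a DAG, here $D$. As the name "non-Markov" indicates, we read the clause as applying to statements that have at least one d-connecting path. We use nothing else about it, so neither the exact meaning of "along" nor the way an implementation detects these paths matters.

To see that this reading is forced, suppose the clause could hold vacuously. Let $D$ consist of $A\to B\to C\leftarrow E$ and $X\to T\leftarrow Y$. Take independent fair bits $A,U,E,X,Y$, where $U$ is the noise term of $B$, and define the integers

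$$B=2A+U,\qquad C=(B \bmod 2)+E=U+E,\qquad T=2X+Y.$$

This distribution is Markov to $D$. It is also adjacency faithful. Indeed, each of $A,X,Y$ is a function of its child and is independent of all the remaining variables. For the edges $B\to C$ and $E\to C$, the conditional covariance of $C$ with $U$, respectively $E$, is $1/4$ given any set of the remaining variables.

Step 3 finds $B\to C\leftarrow E$. It underlines $\langle A,B,C\rangle$ and $\langle X,T,Y\rangle$, whose endpoints are independent both marginally and given the middle vertex. Mark now applies to $A-\underline{B}\to C$. Read vacuously, (ii) marks $(X \perp\!\!\!\perp Y)_p$. It does not mark $(X \perp\!\!\!\perp Y\mid T)_p$, whose d-connecting path lies in a different component from $A\to B\to C$. Test then wrongly declares $\langle X,T,Y\rangle$ a non-collider. This example only fixes the meaning of the rule and is not used in the proof.

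**Theorem 2.1.** (Soundness of RCPC; Lee and Kocaoglu) Let $p$ satisfy the causal Markov and adjacency faithfulness assumptions with respect to $D$. Then RCPC, run with a perfect conditional independence oracle for $p$, outputs an extended pattern that represents $D$.

The proof is in Appendix B.

## 3 CONCLUSION

We proved the soundness of RCPC with one invariant: the current pattern represents the true DAG, and one chosen independence for each non-adjacent pair remains unmarked. The same proof admits any further marking rule that spares these independences, which may help in designing algorithms that orient more edges than RCPC.

## References

Tom Claassen and Tom Heskes. A logical characterization of constraint-based causal discovery. In *Uncertainty in Artificial Intelligence*, 2011. arXiv:1202.3711.

Erik Jahn, Venkat Chandrasekaran, Frederick Eberhardt, and Leonard Schulman. Causal discovery with false positive error control, 2026. arXiv:2611.25376.

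Kenneth Lee and Murat Kocaoglu. RCPC: A sound causal discovery algorithm under orientation unfaithfulness. Paper and supplementary material.

Christopher Meek. Causal inference and causal explanation with background knowledge. In *Uncertainty in Artificial Intelligence*, 1995. arXiv:1302.4972.

Judea Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

Joseph Ramsey, Jiji Zhang, and Peter Spirtes. Adjacency-faithfulness and conservative causal inference. In *Uncertainty in Artificial Intelligence*, 2006. arXiv:1206.6843.

Peter Spirtes, Clark Glymour, and Richard Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

# Supplementary Material

## A ASSUMPTIONS AND DEFINITIONS

The DAG $D$ has a finite vertex set $V$, and $\mathrm{Pa}(Y)$ is the set of parents of $Y$ in $D$. Every vertex counts as its own ancestor. An interior vertex of a path is a *collider* if both of its edges on the path point into it, and a *non-collider* otherwise. A path $\langle A,T,C\rangle$ is an *unshielded triple* if $A$ and $C$ are non-adjacent. The *potential parents* of a vertex are its neighbours in $G$. Leaving out neighbours already oriented as children would not affect the proof.

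**Definition A.1.** (Assumptions) The *causal Markov* assumption says that, given its parents, each variable is independent in $p$ of its other non-descendants. *Adjacency faithfulness* says that no set of other variables makes two adjacent variables of $D$ conditionally independent.

**Definition A.2.** (d-connecting and cancelled paths) A path of $D$ between $X$ and $Y$ is *d-connecting* relative to $S\subseteq V\setminus\{X,Y\}$ if its non-colliders lie outside $S$ and each of its colliders is an ancestor of a member of $S$. Following Lee and Kocaoglu, such paths are called *cancelled* relative to $S$ if $(X \perp\!\!\!\perp Y\mid S)_p$ nevertheless holds.

**Definition A.3.** (Extended pattern [Ramsey et al., 2006]) An *extended pattern* is a partially directed graph $G$ in which some unshielded triples are underlined. It *represents* $D$ if

1. $G$ and $D$ have the same adjacencies;
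2. every directed edge of $G$ is an edge of $D$;
3. every unshielded collider of $D$ is oriented as a collider in $G$ or is underlined in $G$.

## B PROOF OF THEOREM 2.1

*Proof.* Fix a total order $<$ on $V$ in which every edge of $D$ points from the smaller vertex to the larger. For $X<Y$ non-adjacent in $D$, call $X \perp\!\!\!\perp Y\mid \mathrm{Pa}(Y)$ the *parent statement* of the pair. It holds in $p$ by the Markov assumption. A common neighbour of $X$ and $Y$ is a non-collider between them exactly when it precedes $Y$, that is, when it is a parent of $Y$. So for every unshielded triple of $D$,

$$\langle A,T,C\rangle \text{ is a non-collider}\iff T<\max(A,C)\iff \text{the parent statement of } \{A,C\} \text{ conditions on } T. \tag{1}$$

By adjacency faithfulness, Step 2 deletes no edge of $D$. Hence, for non-adjacent $X<Y$, the set $\mathrm{Pa}(Y)$ stays among the neighbours of $Y$ other than $X$, and Step 2 deletes $X-Y$ by round $n=|\mathrm{Pa}(Y)|$. Thus $G$ has the adjacencies of $D$. At this point no edge is directed, no statement is marked, and all unshielded triples are underlined. Therefore

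$$G \text{ represents } D, \text{ and no parent statement is marked.} \tag{2}$$

We show that each operation preserves (2).

**Test.** By (2), the parent statement of $\{A,C\}$ is unmarked and conditions on potential parents of $A$ or of $C$, so it is collected. If the collected statements all agree about $T$, they agree with it, and the verdict is correct by (1). Underlining a triple cannot violate (2).

**Mark.** The directed edges of $G$ are correct, so the triple has the type shown and its underline can be removed. By (1), clause (i) marks no parent statement. For (ii), it suffices to show that no path between non-adjacent $X<Y$ is d-connecting relative to $\mathrm{Pa}(Y)$. Let $M$ be the largest vertex of such a path. If $M=Y$, the vertex next to $Y$ is a non-collider in $\mathrm{Pa}(Y)$. If $M>Y$, then $M$ is a collider that comes after every member of $\mathrm{Pa}(Y)$, so it is an ancestor of none. In neither case is the path d-connecting.

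**Orient.** We must show $T<Y$. For R2, we have $T<W<Y$. In every other rule, the triple $\langle A,T,C\rangle$ has an undirected edge and no underline, so it is a non-collider of $D$ by (2). Moreover, each of $A$ and $C$ equals $Y$ or has a directed path to $T$ or to $Y$. By (1),

$$T<\max(A,C)\le\max(T,Y),$$

and so $T<Y$.

The algorithm stops, since Step 2 has at most $|V|$ rounds and each later loop repeats only if it has directed a new edge. Its output satisfies (2). $\square$

## C ALGORITHMS

**Algorithm 1** RCPC [Lee and Kocaoglu]. Steps 1–4 are CPC [Ramsey et al., 2006].

**Step 1.** Let $G$ be the complete undirected graph on $V$, with no statement marked. Set $n=0$.

**Step 2.** Repeat the following round.

- For each ordered pair $(X,Y)$ adjacent in $G$, delete $X-Y$ if $(X \perp\!\!\!\perp Y\mid S)_p$ for some set $S$ of $n$ neighbours of $Y$ other than $X$.
- Increase $n$ by one.

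Stop when, for every adjacent ordered pair $(X,Y)$, the vertex $Y$ has fewer than $n$ neighbours other than $X$. Then underline every unshielded triple.

**Step 3.** Apply Test to every unshielded triple.

**Step 4.** Apply Meek's rules until they direct no further edge, without using underlined triples.

**Step 5.** Repeat the following until no further edge is directed.

- **R5:** Apply Mark to every eligible triple, then apply Test to every unshielded triple.
- **R6:** Apply Orient as long as possible.

The underlining at the end of Step 2 is only bookkeeping. Step 3 decides each underline without consulting the existing ones, so it produces the same graph as in CPC.
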